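# Why Spectral Normalization Controls Parameter Variance: A Short Proof and Improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization (SN) divides each weight matrix of a neural network by its largest singular value. Lin, Sekar and Fanti (2020) linked SN to LeCun initialization by bounding the variance of a normalized random weight from above and below. Their lower bound rests on Seginer's theorem and on estimates for special functions. We give a self-contained proof of their theorem in a few lines. It multiplies the matrix by one Gaussian test vector and uses only one-dimensional Gaussian integrals and the AM–GM, Jensen and Cauchy–Schwarz inequalities. The proof gives an explicit constant and removes both the logarithmic loss and the restrictions on the dimensions. It extends to uniform weights and to bidirectional normalization, for which we also correct the stated upper bound.

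## 1. Introduction

SN (Miyato et al., 2018) is a standard way to stabilize the training of generative adversarial networks. Lin et al. (2020) attribute part of its success to the scale it gives the weights. Their main theorem (Thm. 2 there) says that the entries of a spectrally normalized $m\times n$ Gaussian matrix have variance $1/\max\{m,n\}$, up to a logarithmic factor. When the larger dimension is the fan-in, this is the variance that LeCun et al. (1998) recommend to keep gradients from vanishing.

The difficult half of the theorem is the lower bound, which amounts to showing that a random matrix does not have a large spectral norm. That norm is a maximum over a sphere, and existing arguments spend most of their effort on the maximum.

In this paper, we show that one Gaussian average removes it. If the matrix $A\in\mathbb R^{m\times n}$ and the vectors $x\in\mathbb R^n$, $y\in\mathbb R^m$ have independent standard normal entries, then

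$$
\mathbb E\,e^{\|A\|_{\rm sp}^2/8}\le \mathbb E\,e^{\|Ax\|/2}=\mathbb E\,e^{\|x\|\|y\|/2}\le \mathbb E\,e^{(\|x\|^2+\|y\|^2)/4}=2^{(m+n)/2}. \tag{1}
$$

This calculation leads to three contributions.

*(1) A short proof of the variance theorem (§3).* We prove the whole theorem, without the logarithm, and use no result from random matrix theory. The complete argument is App. A.

*(2) A lower bound for other initializations (§4.1).* With one more step, the proof covers sub-Gaussian weights, including uniform ones.

*(3) Corrected bounds for bidirectional normalization (§4.2).* We strengthen the lower bound in Thm. 3 of Lin et al. We also show that its upper bound is false as stated, and give the sharp replacement.

The order of magnitude $\|A\|_{\rm sp}^2=O(m+n)$ is classical, and the logarithm could also be removed by quoting it. Our contribution is the proof, which we compare with earlier ones in §5.

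## 2. Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and

$$
\|A\|_{\rm sp}=\max_{\|v\|=1}\|Av\|=\max_{\|u\|=1}\|A^{\mathsf T}u\|
$$

for the spectral norm. SN replaces $A$ by $A/\|A\|_{\rm sp}$, with the convention $0/0=0$. Logarithms are natural, and Gaussian weights have positive variance. The symbol $\mathbb E_x$ denotes an average over $x$ alone.

**Gaussian integrals.** For $g\sim\mathcal N(0,1)$ and $t\in\mathbb R$,

$$
\mathbb E\,e^{tg}=e^{t^2/2},\qquad \mathbb E\,e^{g^2/4}=\sqrt2,\qquad \mathbb E|g|=\sqrt{2/\pi}. \tag{2}
$$

These are the only integrals the main proof needs. We exchange the order of expectations only for nonnegative integrands.

**The variance theorem and its original proof.** Let $A\in\mathbb R^{m\times n}$ have i.i.d. symmetric entries $a_{ij}$. Lin et al. (2020, Thm. 2) show that $\operatorname{Var}(a_{ij}/\|A\|_{\rm sp})\le 1/\max\{m,n\}$. For Gaussian entries with $m,n\ge2$ and $\max\{m,n\}\ge3$, they also show that

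$$
\operatorname{Var}\left(\frac{a_{ij}}{\|A\|_{\rm sp}}\right)\ge\frac{L}{\max\{m,n\}\log(\min\{m,n\})} \tag{3}
$$

for an unspecified absolute constant $L>0$.

They first pass to $A/\|A\|_{\rm F}$. Its entries are dependent, so they adapt a theorem of Seginer (2000) to compare its spectral norm with the lengths of its longest row and column. They estimate these lengths through a union bound, the incomplete beta function, a hypergeometric series and Gautschi's inequality.

This leaves two questions. Is any of this machinery needed? Is the logarithm needed? The answer to both is no.

## 3. Parameter Variance

In this section, we state the variance theorem in the form that our proof gives.

**Theorem 1 (Variance under SN).** *Let $m,n\ge1$, and let the entries $a_{ij}$ of $A\in\mathbb R^{m\times n}$ be i.i.d. and symmetric about zero. Then*

$$
\operatorname{Var}\left(\frac{a_{ij}}{\|A\|_{\rm sp}}\right)\le\frac1{\max\{m,n\}}.
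$$

*If the entries are Gaussian, then also*

$$
\operatorname{Var}\left(\frac{a_{ij}}{\|A\|_{\rm sp}}\right)\ge\frac1{2\pi(m+n)\log 2}\ge\frac1{9\max\{m,n\}}.
$$

*In particular, (3) holds with $L=1/(4\pi)$ for all $m,n\ge2$.*

*(Proof in App. A).* Thus SN gives Gaussian weights the variance $1/\max\{m,n\}$ to within a factor of nine, whatever the shape of the layer.

**Why one test vector suffices.** The proof looks at $Ax$ in two ways. For fixed $A$, its component along a top left singular vector is normal with variance $\|A\|_{\rm sp}^2$. An exponential moment of $\|Ax\|$ therefore detects the spectral norm. For fixed $x$, the vector $Ax$ is a multiple of a standard Gaussian vector, so the same moment is easy to bound. The singular vector depends on $A$, but it disappears before we average over $A$. This is why no union bound over directions is needed.

## 4. Extensions of the Variance Bound

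We now apply the same argument to other weight distributions and to another normalizer. Thm. 1 does not depend on this section.

### 4.1. Sub-Gaussian Weights

Networks are often initialized with uniform weights, which (3) does not cover. The next result includes them.

**Proposition 1 (Variance for sub-Gaussian weights).** *Let the entries of $A\in\mathbb R^{m\times n}$ be i.i.d. and symmetric. Suppose that, for some $\kappa>0$, we have $\mathbb E\,e^{ta_{ij}}\le e^{\kappa^2t^2/2}$ for all $t\in\mathbb R$. Then*

$$
\operatorname{Var}\left(\frac{a_{ij}}{\|A\|_{\rm sp}}\right)\ge\frac{(\mathbb E|a_{ij}|)^2}{4\kappa^2(m+n)\log2}.
$$

*In particular, the lower bounds of Thm. 1 hold for entries uniform on $[-b,b]$, for any $b>0$.*

*(Proof in App. B).*

### 4.2. Bidirectional Normalization

Consider a convolution kernel $w$ with $c_{out}$ output channels, $c_{in}$ input channels and $k=k_wk_h$ spatial positions. Reshape it into a matrix $W_1\in\mathbb R^{c_{out}\times c_{in}k}$ with one row per output channel, and a matrix $W_2\in\mathbb R^{c_{in}\times c_{out}k}$ with one row per input channel. The bidirectional spectral normalization (BSN) of Lin et al. divides $w$ by

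$$
\sigma_w=\tfrac12\left(\|W_1\|_{\rm sp}+\|W_2\|_{\rm sp}\right).
$$

It is designed to imitate the Xavier variance $2/(k(c_{in}+c_{out}))$ of Glorot and Bengio (2010).

**Theorem 2 (Variance under BSN).** *Let the entries $w_{ij}$ of the kernel be i.i.d. and symmetric. Then*

$$
\operatorname{Var}\left(\frac{w_{ij}}{\sigma_w}\right)\le\frac4{k(\sqrt{c_{in}}+\sqrt{c_{out}})^2}. \tag{4}
$$

*If the entries are Gaussian, then also*

$$
\operatorname{Var}\left(\frac{w_{ij}}{\sigma_w}\right)\ge\frac1{2\pi k(c_{in}+c_{out})\log2}, \tag{5}
$$

*and the ratio of the two sides of (4) tends to $1$ as $k\to\infty$ with $c_{in},c_{out}$ fixed.*

*(Proof in App. C).* For $c_{in},c_{out}\ge2$, inequality (5) implies the lower bound $L/(c_{in}k\log c_{out}+c_{out}k\log c_{in})$ in Thm. 3 of Lin et al., with $L=1/(2\pi)$.

**Why the upper bound has to change.** That theorem also asserts that the variance is at most $2/(k(c_{in}+c_{out}))$ whenever $k\ge\max\{c_{in}/c_{out},\,c_{out}/c_{in}\}$. This agrees with (4) when $c_{in}=c_{out}$. Otherwise $(\sqrt{c_{in}}+\sqrt{c_{out}})^2<2(c_{in}+c_{out})$, so the last part of Thm. 2 refutes the assertion for all large $k$.

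The qualitative conclusion of Lin et al. is unaffected. By (4) and (5), BSN gives Gaussian weights between $1/9$ and $2$ times the Xavier variance.

## 5. Discussion

**Related work.** The ingredients of (1) are known. Estimating a norm with a random test vector goes back at least to Dixon (1983). Sankar, Spielman and Teng (2006, Thm. 3.3) bound $\|A^{-1}\|_{\rm sp}$ by fixing the test vector and the matrix in turn, as we do. Writing the exponential of a square as a Gaussian average is a standard device, used for quadratic forms by Hsu, Kakade and Zhang (2012). The symmetry reduction that opens App. A is from Lin et al.

The closest arguments are those of Liu, Power and Chen (2025, §3) and Dartois and McKenna (2026, §2). Both avoid nets by averaging over a random test vector on each side of the matrix. The first averages an exponential over two spheres. The second averages a high power, and the first inequality in (1) is a one-sided exponential analogue of its Lemma 2.2.

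The table lists what these and the other main routes to $\|A\|_{\rm sp}=O(\sqrt{m+n})$ require.

| Route | Steps that (1) avoids |
|---|---|
| Nets (see Rudelson and Vershynin, 2010) | A covering bound, approximation of the norm on the net, and a union bound |
| Gaussian comparison (see Davidson and Szarek, 2001) | The Slepian or Sudakov–Fernique theorem, and a comparison of two processes |
| PAC-Bayes (Catoni and Giulini, 2017; Zhivotovskiy, 2021; Aden-Ali, 2025) | The variational formula for entropy, a family of posteriors, and their divergences from a prior |
| Spherical averages (Liu et al., 2025) | A separate lemma on the exponential growth of a spherical integral |
| High moments (Dartois and McKenna, 2026) | A moment order that grows with the dimension, and estimates for ratios of Gamma functions |

The saving comes from combining an exponential with a single, unnormalized Gaussian vector. The average along the singular direction is then exact, and after AM–GM the remaining integral is a product of $m+n$ identical scalar integrals. We do not know of an earlier appearance of (1), although a calculation this short may be folklore. The other methods have their own advantages: Gaussian comparison gives the sharp leading constant, and the rest apply to more general matrices or to tensors.

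**Future directions.** Like the theorems of Lin et al., our results concern weights at initialization. Their experiments suggest that the variance stays at the same scale during training. Proving a lower bound there would require control of $\|Ax\|$ when the entries of $A$ are dependent.

## A. Proof of Thm. 1

Write $S=\|A\|_{\rm sp}$. The bounded variable $a_{ij}/S$ has mean zero, because $A$ and $-A$ have the same law. Its variance is therefore $V=\mathbb E(a_{ij}^2/S^2)$. Permuting rows or columns preserves both $S$ and the law of $A$, so $V$ does not depend on $(i,j)$.

**Upper bound.** Every row and every column of $A/S$ has squared length at most $1$. Taking expectations gives $nV\le1$ and $mV\le1$.

**Lower bound.** By scaling, assume that the entries are standard normal. Let $x\in\mathbb R^n$ and $y\in\mathbb R^m$ be standard Gaussian vectors, independent of each other and of $A$.

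For fixed $A$, choose a unit vector $u$ with $\|A^{\mathsf T}u\|=S$. Then $u^{\mathsf T}Ax\sim\mathcal N(0,S^2)$, so

$$
e^{S^2/8}=\mathbb E_x\,e^{u^{\mathsf T}Ax/2}\le\mathbb E_x\,e^{\|Ax\|/2}. \tag{6}
$$

For fixed $x$, the coordinates of $Ax$ are independent $\mathcal N(0,\|x\|^2)$ variables, so $Ax$ has the law of $\|x\|y$. Averaging (6) over $A$, and using AM–GM and (2), gives

$$
\mathbb E\,e^{S^2/8}\le\mathbb E\,e^{\|x\|\|y\|/2}\le\mathbb E\,e^{(\|x\|^2+\|y\|^2)/4}=2^{(m+n)/2}.
$$

By Jensen's inequality,

$$
\mathbb E S^2\le4(m+n)\log2. \tag{7}
$$

By Cauchy–Schwarz,

$$
\frac2\pi=\left(\mathbb E\left[\frac{|a_{ij}|}{S}\cdot S\right]\right)^2\le V\cdot\mathbb E S^2\le 4V(m+n)\log2,
$$

which is the claimed bound. The other two forms follow from $m+n\le2\max\{m,n\}$, together with $4\pi\log2<9$ and, for $m,n\ge2$, $\log2\le\log(\min\{m,n\})$. ∎

## B. Proof of Prop. 1

By scaling, assume that $\kappa=1$. Keep $S$, $V$ and $x$ from App. A, and now set $y=Ax/\|x\|$. Given $x$, the coordinates $y_i$ are independent and satisfy $\mathbb E(e^{ty_i}\mid x)\le e^{t^2/2}$. With an independent $g\sim\mathcal N(0,1)$, (2) gives

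$$
\mathbb E\big(e^{y_i^2/4}\mid x\big)=\mathbb E\big(e^{gy_i/\sqrt2}\mid x\big)\le\mathbb E\,e^{g^2/4}=\sqrt2.
$$

Inequality (6) holds for every matrix, and $\|Ax\|=\|x\|\|y\|$. Hence

$$
\mathbb E\,e^{S^2/8}\le\mathbb E\,e^{(\|x\|^2+\|y\|^2)/4}\le2^{(m+n)/2}.
$$

So (7) still holds, and $(\mathbb E|a_{ij}|)^2\le V\cdot\mathbb ES^2$ proves the bound.

For the uniform law on $[-b,b]$, we have $\mathbb E\,e^{ta_{ij}}=\sinh(bt)/(bt)\le e^{b^2t^2/6}$. This follows by comparing power series, since $(2r+1)!\ge6^rr!$. We may thus take $\kappa^2=b^2/3$. As $\mathbb E|a_{ij}|=b/2$, we get $(\mathbb E|a_{ij}|)^2/\kappa^2=3/4>2/\pi$. ∎

## C. Proof of Thm. 2

Write $p=c_{in}$ and $q=c_{out}$. Both $\sigma_w$ and the law of $w$ are preserved by $w\mapsto-w$, and by permutations of the input channels, the output channels or the spatial positions. All normalized entries therefore have mean zero and a common variance $V$, and

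$$
kV=\mathbb E R,\qquad\text{where } R=\frac{\|w\|_{\rm F}^2}{pq\,\sigma_w^2}.
$$

**Upper bound.** The longest rows of $W_1$ and $W_2$ show that $\|W_1\|_{\rm sp}\ge\|w\|_{\rm F}/\sqrt q$ and $\|W_2\|_{\rm sp}\ge\|w\|_{\rm F}/\sqrt p$. Hence $R\le4/(\sqrt p+\sqrt q)^2$, which gives (4).

**Lower bound.** Assume from now on that the entries are standard normal. Applying (7) to $W_1$ and $W_2$ gives

$$
\mathbb E\sigma_w^2\le\tfrac12\,\mathbb E\left(\|W_1\|_{\rm sp}^2+\|W_2\|_{\rm sp}^2\right)\le2(k+1)(p+q)\log2\le4k(p+q)\log2.
$$

Cauchy–Schwarz gives $2/\pi\le V\cdot\mathbb E\sigma_w^2$, and (5) follows.

**Sharpness.** Fix $p,q$ and let $k\to\infty$. By the law of large numbers,

$$
\frac{W_1W_1^{\mathsf T}}{k}\to pI_q,\qquad\frac{W_2W_2^{\mathsf T}}{k}\to qI_p,\qquad\frac{\|w\|_{\rm F}^2}{k}\to pq
$$

in probability. Thus $\sigma_w/\sqrt k\to(\sqrt p+\sqrt q)/2$ and $R\to4/(\sqrt p+\sqrt q)^2$ in probability. Since $R$ is uniformly bounded, $kV=\mathbb ER$ has the same limit. ∎
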